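\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Lipschitz operators as one layer]{Exact representation of Lipschitz operators by one layer with an infinite dimensional activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

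\begin{abstract}
In this paper we ask how much one layer of a neural network can express when its activation function acts on a whole function space. On a separable Hilbert space we construct a bounded, separating and $1$-Lipschitz activation function $\sigma$ such that every $1$-Lipschitz map of the space into its unit ball equals $U^*\sigma(U\,\cdot+\beta)$ for a linear isometry $U$ and a bias $\beta$. The identity holds on the entire space, with no loss in the Lipschitz constant. Up to a constant factor, we obtain such a representation in the Sobolev spaces $W^{m,p}$ for $1<p<\infty$, and for functionals also when $p=1$. Single neurons are therefore uniformly dense in the bounded uniformly continuous functionals. In contrast, no continuous activation function gives density in the bounded continuous functionals. As an application, one hidden layer reproduces the solution map of a parabolic Cauchy problem on a whole ball of data, at all points in space and time.
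\end{abstract}
\maketitle

\section{Introduction}

In this paper we study the expressive power of infinite dimensional activation functions. \citet{BDG24} learn the solution map of a parabolic Cauchy problem with neurons of the form $\ell(\sigma(A\xi+\beta))$, where $\sigma$ maps a product $\X$ of Sobolev spaces into itself. They regard this type of activation function as a main difference from DeepONets and Fourier neural operators. Their approximation results are confined to compact sets of data, although their estimates hold on bounded sets (see their Remark 3.6). On compact sets, however, scalar activation functions are already universal \citep{ChenChen}. This leads to our question. Suppose that $\sigma$ is fixed once and for all, and is bounded, Lipschitz and separating, as their theory requires. Which maps can one layer represent on the whole of $\X$?

Such a map has to be bounded and Lipschitz. We show that for a suitable $\sigma$ there is no other restriction. In a Hilbert space, $\sigma$ can be taken $1$-Lipschitz, and every bounded Lipschitz operator $F$ satisfies
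\[
F(\xi)=C\sigma(A\xi+\beta)\quad\text{for all }\xi\in\X,\qquad \norm{C}\,\norm{A}=\Lip(F),
\]
for some linear operators $A,C$ and some bias $\beta$. The product of the norms cannot be smaller. In $W^{m,p}$ we prove a representation with a constant factor in this product. The result depends on the geometry of these spaces, since there is a separable Banach space on which no Lipschitz activation function achieves even approximation on the unit ball.

The closest earlier work is \citet{BDG23}, where the networks are introduced and shown to be universal on compacts. Remark 2.2 of that paper proposes a global version, namely density in the space $C_b(\X)$ of bounded continuous functionals with the supremum norm. We prove that this fails for every continuous activation function on every infinite dimensional separable Banach space. On Sobolev spaces it becomes true, with a single neuron, once continuity is replaced by uniform continuity. Other extensions of the theory keep the compactness \citep{Sonoda}, or measure the error in $L^p(\mu)$ \citep{Galimberti}. \citet{CST} use weights with compact sublevel sets, which on balls means passing to weakly continuous targets, and \citet{vanNuland} treats uniform approximation on all of $\R^n$. \citet[Prop.~6.1]{SWZ} point out that methods with a finite dimensional linear encoder cannot approximate even the identity on a bounded set that is not relatively compact.

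Our result also concerns networks whose Lipschitz constant is certified by the norms of their weights. Universality of such networks is proved, for various norms and architectures, by \citet{Anil}, \citet{Cohen}, \citet{MFS25,MFS26} and \citet{Goujon}. These are approximation theorems on compact subsets of finite dimensional spaces, with simple activation functions. Our activation function is far from simple. In return we have equality, one layer, and an infinite dimensional domain.

Storing many functions in one activation function is an idea of \citet{MP}; see also \citet{GI}. There the bias selects a member of a countable dense family. This cannot work here, because the Lipschitz functionals on a ball form a nonseparable space. We let the weight operator select a branch of a tree instead, in the spirit of the construction of universal bases by \citet{Schechtman}. The difficulty is that different branches must fit together into one Lipschitz map. To make them fit with constant $1$, we adapt to nonlinear maps the convexity argument behind quasicentral approximate units \citep{Arveson}. A by-product is a nonlinear counterpart of the universal operator of \citet{Rota}.

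The paper is organised in the following way. Section~\ref{sec:nn} fixes notation and lists the tools we use. Section~\ref{sec:rep} proves the representation theorems and the limits on extending them. Section~\ref{sec:pde} returns to the parabolic problem and closes with some open points.

\section{A short account of neural networks on Banach spaces}\label{sec:nn}

Let $\X$ be an infinite dimensional separable real Banach space, with dual $\X'$ and bounded operators $\mathcal L(\X)$. We write $B_R$ for its closed ball of radius $R$ about the origin. An \emph{activation function} is a continuous map $\sigma:\X\to\X$. A \emph{neuron} and a \emph{layer} are, respectively, maps of the form
\[
\xi\mapsto\ell(\sigma(A\xi+\beta)),\qquad \xi\mapsto C\sigma(A\xi+\beta),
\]
with $\ell\in\X'$, $A,C\in\mathcal L(\X)$ and $\beta\in\X$. A \emph{network} is a finite sum of functionals $\ell\circ\sigma\circ\mathcal A_1\circ\dots\circ\sigma\circ\mathcal A_k$, where the $\mathcal A_i$ are continuous affine maps of $\X$. Its width and depth are arbitrary.

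Following \citet[Def.~2.6]{BDG23}, we call $\sigma$ \emph{separating} if there is $\psi\in\X'\setminus\{0\}$ with the following property. As $\lambda\to\infty$, $\sigma(\lambda\xi)$ tends to a fixed vector $\nu_+$, $\nu_-$ or $\nu_0$ according to the sign of $\psi(\xi)$, and one of $\nu_\pm$ lies outside the span of the other two vectors. This holds in particular if, for some unit vector $\zeta$,
\begin{equation}\label{eq:sep}
\sigma=\zeta\ \text{ on }\{\psi\ge1\},\qquad \sigma=0\ \text{ on }\{\psi=0\}\cup\{\psi\le-2\}.
\end{equation}
Our constructions will take place on the hyperplane $\{\psi=-1\}$.

The activation functions written down in \citet{BDG24} depend on $\xi$ only through $\psi(\xi)$. Each of the resulting networks is constant on a subspace of finite codimension. Its distance from the functional $\xi\mapsto\norm{\xi}$ on $B_1$ is therefore at least $1/2$.

For a map $F$ between Banach spaces, $\Lip(F)$ is its Lipschitz constant and $\norm{F}_\infty$ its supremum norm. We put
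\[
\cF(\X;\Y):=\{F:\X\to\Y\;:\;\Lip(F)\le1,\ \norm{F}_\infty\le1\}.
\]
We use the following classical results.
\begin{itemize}
\item A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun). So does a real Lipschitz function on a subset of a metric space (McShane). See \citet[Ch.~1]{BL}. Projecting onto a ball, one can also keep the supremum norm.
\item Let $1<p<\infty$. Multiplying the differences of a martingale by scalars of modulus at most $1$ increases its $L^p$-norm at most by a factor $C_p$ \citep{Burkholder}.
\item Let $1\le p<\infty$. A separable $L^p$-space over a $\sigma$-finite measure which is not purely atomic is isomorphic to $L^p(0,1)$ \citep[Ch.~III.A]{Woj}. For $1<p<\infty$, the Bessel potential is an isomorphism of $L^p(\R^n)$ onto $W^{m,p}=W^{m,p}(\R^n)$ \citep[Ch.~V]{Stein}.
\end{itemize}

Both of our constructions use countable partitions $\cP_0,\cP_1,\dots$ of a class of maps, where $\cP_0$ has one cell and each partition refines the previous one. We write $[F]_k$ for the cell of $\cP_k$ containing $F$. The countable set $\cT$ is the disjoint union of the $\cP_k$, $k\ge1$, so cells of different levels count as different elements.

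\section{A representation analysis of Lipschitz operators}\label{sec:rep}

In this section we first treat Hilbert spaces, where the constant is optimal. Next we turn to general Sobolev spaces. Finally, we show that neither the uniform continuity of the targets nor the choice of the space can be dispensed with.

\subsection{The Hilbert space case}

Let $\X$ be a Hilbert space, for example $W^{m,2}$, and let $\cF=\cF(\X;\X)$. Denote by $\Pi_j$ the orthogonal projection onto the first $j$ vectors of an orthonormal basis. For a self-adjoint operator $0\le Q\le I$, set
\[
d_Q(x,y):=\norm{x}^2+\norm{y}^2-2\langle Qx,y\rangle .
\]
This equals $\norm{Ux-Vy}^2$ whenever $U,V$ are linear isometries with $V^*U=Q$. It is affine in $Q$, and
\begin{equation}\label{eq:dQ}
(1-\norm{Q})(\norm{x}^2+\norm{y}^2)\le d_Q(x,y)\le(\norm{x}+\norm{y})^2 .
\end{equation}
Let $\mathcal Q_N$ be the countable set of finite convex combinations of the $\Pi_j$, $j\ge N$, with rational coefficients.

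A map in $\cF$ does not increase $d_I$. The key observation is that, up to a small error, $I$ can be replaced by an operator of finite rank.

\begin{proposition}\label{prop:unit}
Let $F\in\cF$, $N\in\N$ and $R,\delta>0$. Then there is $P\in\mathcal Q_N$ such that
\[
d_P(F(x),F(y))\le d_P(x,y)+\delta,\qquad x,y\in B_R .
\]
\end{proposition}

\begin{proof}
On the set $S=B_R\times B_R$ consider the functions
\[
g_j(x,y):=\max\{0,\ d_{\Pi_j}(F(x),F(y))-d_{\Pi_j}(x,y)\}\in[0,4].
\]
We claim that $g_j\to0$ weakly in $\ell^\infty(S)$. This is the space of continuous functions on the compact space of ultrafilters on $S$. By the Riesz representation theorem and dominated convergence, it suffices to show $\lim_j\lim_{\mathcal U}g_j=0$ for each ultrafilter $\mathcal U$.

Let $\bar x,\bar y$ be the weak limits of $x,y$ along $\mathcal U$. Since $\Pi_j$ has finite rank, $\lim_{\mathcal U}\langle\Pi_jx,y\rangle=\langle\Pi_j\bar x,\bar y\rangle$. Hence
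\begin{align*}
\lim_{j\to\infty}\lim_{\mathcal U}d_{\Pi_j}(x,y)
&=\lim_{\mathcal U}\norm{x}^2+\lim_{\mathcal U}\norm{y}^2-2\langle\bar x,\bar y\rangle\\
&=\lim_{(x,y)\to\mathcal U}\ \lim_{(x',y')\to\mathcal U}\norm{x-y'}^2 .
\end{align*}
The same computation with the weak limits of $F(x)$ and $F(y)$ gives
\[
\lim_{j\to\infty}\lim_{\mathcal U}d_{\Pi_j}(F(x),F(y))
=\lim_{(x,y)\to\mathcal U}\ \lim_{(x',y')\to\mathcal U}\norm{F(x)-F(y')}^2 .
\]
As $\norm{F(x)-F(y')}\le\norm{x-y'}$, the claim follows.

By Mazur's lemma, some finite convex combination $\sum_{j\ge N}\alpha_jg_j$ has supremum norm less than $\delta$. A small perturbation makes the $\alpha_j$ rational. Since $d_Q$ is affine in $Q$, we may take $P=\sum_j\alpha_j\Pi_j$.
\end{proof}

The finite rank now allows us to compare two different maps, on the whole space.

\begin{proposition}\label{prop:cells}
Let $N\in\N$ and $0<\delta<1$. There is a countable partition of $\cF$, and for each cell an operator $Q\in(1-\delta)\mathcal Q_N$, such that all $F,G$ in the cell satisfy
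\[
d_Q(F(x),G(y))\le d_Q(x,y)+4\delta,\qquad x,y\in\X .
\]
\end{proposition}

\begin{proof}
Let $R=2/\sqrt\delta$. For each $F$ choose $P$ by Proposition~\ref{prop:unit} and put $Q_F=(1-\delta)P$. We have $d_{Q_F}=(1-\delta)d_P+\delta d_0$ and $d_0(F(x),F(y))\le2$, so that
\begin{equation}\label{eq:3delta}
d_{Q_F}(F(x),F(y))\le d_{Q_F}(x,y)+3\delta,\qquad x,y\in B_R .
\end{equation}
Fix one of the countably many values $Q$ of $Q_F$. The vectors
\[
\Theta_G(y):=\big(Qy,\ QG(y),\ \norm{G(y)}^2-\norm{y}^2\big),\qquad G\in\cF,\ y\in B_R,
\]
form a bounded subset of the finite dimensional space $Q\X\times Q\X\times\R$, which we give the maximum norm. Cut this subset into finitely many pieces of diameter at most $\delta/(2R+3)$. We place $F$ and $G$ in the same cell if $Q_F=Q_G=Q$ and the sets $\Theta_F(B_R)$ and $\Theta_G(B_R)$ meet the same pieces. This gives countably many cells.

Let $F,G$ share a cell, and let $x,y\in B_R$. Then
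\begin{align*}
d_Q(F(x),G(y))-d_Q(x,y)&=\norm{F(x)}^2-\norm{x}^2+\big(\norm{G(y)}^2-\norm{y}^2\big)\\
&\qquad-2\langle F(x),QG(y)\rangle+2\langle x,Qy\rangle .
\end{align*}
The right-hand side is a $(2R+3)$-Lipschitz function of $\Theta_G(y)$. There is $y'\in B_R$ with $\Theta_F(y')$ in the same piece as $\Theta_G(y)$. Replacing $(G,y)$ by $(F,y')$ changes the expression by at most $\delta$, so \eqref{eq:3delta} bounds it by $4\delta$.

If $x$ or $y$ lies outside $B_R$, then \eqref{eq:dQ} gives $d_Q(x,y)\ge\delta R^2=4\ge d_Q(F(x),G(y))$.
\end{proof}

We arrive at our main result.

\begin{theorem}\label{thm:hilbert}
Let $\X$ be an infinite dimensional separable Hilbert space. There is a separating $1$-Lipschitz activation function $\sigma:\X\to B_1$ with the following property. For every $F\in\cF(\X;\X)$ there are a linear isometry $U:\X\to\X$ and a vector $\beta\perp U\X$ with $\norm{\beta}=\sqrt3$ such that
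\begin{equation}\label{eq:main}
\sigma(U\xi+\beta)=UF(\xi),\qquad\xi\in\X .
\end{equation}
Consequently, every bounded Lipschitz operator $F:\X\to\X$ is a layer with $\norm{C}\norm{A}=\Lip(F)$, and every bounded Lipschitz functional $F$ is a neuron with $\norm{\ell}\norm{A}=\Lip(F)$.
\end{theorem}

\begin{proof}
We build partitions $\cP_k$ of $\cF$ and attach an operator to each cell. The single cell of $\cP_0$ gets the operator $0$. Let $k\ge1$, and consider a cell of $\cP_{k-1}$ with operator $Q$. Choose $N\ge k$ with $Q\le(1-2^{1-k})\Pi_N$, and subdivide the cell by Proposition~\ref{prop:cells} with this $N$ and $\delta=2^{-k}$. Each new operator lies between $(1-2^{-k})\Pi_N$ and $(1-2^{-k})\Pi_{N'}$ for some $N'$, so the recursion can continue.

Write $Q_k^F$ for the operator of $[F]_k$. Then $Q^F_k$ increases with $k$ and tends strongly to $I$. Whenever $[F]_k=[G]_k$, we have
\begin{equation}\label{eq:levelk}
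d_{Q_k^F}(F(x),G(y))\le d_{Q_k^F}(x,y)+4\cdot2^{-k},\qquad x,y\in\X .
\end{equation}
For $k=0$ this holds because the left-hand side is at most $2$.

Define $U_F:\X\to\ell^2(\cT;\X)$ and $v_F\in\ell^2(\cT)$ by
\[
(U_Fx)([F]_k)=(Q_k^F-Q_{k-1}^F)^{1/2}x,\qquad v_F([F]_k)=2^{(1-k)/2},\qquad k\ge1,
\]
all other entries being zero. By telescoping, $U_F$ is an isometry. Also $\norm{v_F}^2=2$. We claim that for all $F,G\in\cF$ and $x,y\in\X$,
\begin{equation}\label{eq:star}
\norm{U_FF(x)-U_GG(y)}^2\le\norm{U_Fx-U_Gy}^2+\norm{v_F-v_G}^2 .
\end{equation}
Suppose that $k\ge0$ is the last level at which $F$ and $G$ share a cell. Then
\[
U_G^*U_F=Q_k^F,\qquad \norm{v_F-v_G}^2=2\sum_{j>k}2^{1-j}=4\cdot2^{-k},
\]
and \eqref{eq:star} is exactly \eqref{eq:levelk}. If $F$ and $G$ share all cells, then $U_F=U_G$, and \eqref{eq:star} follows by letting $k\to\infty$ in \eqref{eq:levelk}.

Identify $\X$ isometrically with $\R\oplus\ell^2(\cT)\oplus\ell^2(\cT;\X)$, and let $\psi$ be the first coordinate. Prescribe the values \eqref{eq:sep}, together with
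\[
\sigma(-1,v_F,U_Fx):=(0,0,U_FF(x)),\qquad F\in\cF,\ x\in\X .
\]
By \eqref{eq:star}, the last prescription is unambiguous and $1$-Lipschitz, and its values lie in $B_1$. The hyperplane $\{\psi=-1\}$ has distance $1$ from the set where \eqref{eq:sep} prescribes $0$, and distance $2$ from the set where it prescribes $\zeta$. Those two sets have distance $1$ from each other. So the whole prescription is $1$-Lipschitz, and Kirszbraun's theorem extends it to a $1$-Lipschitz map $\sigma:\X\to B_1$. This gives \eqref{eq:main} with $U=(0,0,U_F)$ and $\beta=(-1,v_F,0)$.

Finally, let $F\neq0$ be a bounded Lipschitz operator, and put $\lambda=\norm{F}_\infty$ and $\kappa=\Lip(F)/\lambda$. Then $F(\xi)=\lambda G(\kappa\xi)$ for some $G\in\cF$, and therefore $F(\xi)=\lambda U^*\sigma(\kappa U\xi+\beta)$. For a functional $F$, apply this to $F\zeta$ and take $\ell=\lambda\langle\,\cdot\,,U\zeta\rangle$.
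\end{proof}

\begin{remark}
The representation is compatible with the finite dimensional implementation in \citet{BDG24}. For $F\in\cF$, the truncated layers $\Pi_NU^*\Pi_N\sigma(\Pi_NU\Pi_N\xi+\Pi_N\beta)$ have weights of norm at most $1$ and converge pointwise to $F$. Being $1$-Lipschitz, they converge uniformly on compacts.
\end{remark}

The ReLU function on $L^2$ is the metric projection onto the cone of nonnegative functions. On bounded sets, a universal activation function can be chosen of the same type.

\begin{corollary}\label{cor:cone}
There is a closed convex cone $\mathcal C\subset\X$, with metric projection $P_{\mathcal C}$, such that every Lipschitz map from a bounded subset of $\X$ into $\X$ has the form $\xi\mapsto CP_{\mathcal C}(A\xi+\beta)$.
\end{corollary}

\begin{proof}
After rescaling and extending, the map is the restriction of some $F\in\cF$ to a subset of $B_1$. Then $U\xi+\beta\in B_2$ in \eqref{eq:main}, so it suffices to represent $\sigma$ on $B_2$. For $z\in B_2$ define vectors in $\X\oplus\R$ by
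\[
u(z)=(z,4),\qquad w(z)=\big(\tfrac12\sigma(z),s(z)\big),\qquad s(z)=\big(16+\norm{z}^2-\tfrac14\norm{\sigma(z)}^2\big)^{1/2}.
\]
On $B_2$ we have $\Lip(s^2)\le9/2$ and $s\ge15/4$. Thus $\Lip(s)\le3/5$ and $\Lip(w)\le1$. Since $\norm{w(z)}=\norm{u(z)}$, it follows that
\[
\langle u(z),u(z')\rangle\le\langle w(z),w(z')\rangle,\qquad z,z'\in B_2,
\]
with equality for $z=z'$. Let $\mathcal C$ be the closed convex cone in $(\X\oplus\R)^2\cong\X$ generated by the vectors $(u(z),w(z))$. The vector $(u(z),-w(z))$ is orthogonal to $(u(z),w(z))$ and has nonpositive inner product with all of $\mathcal C$. Hence $P_{\mathcal C}(2u(z),0)=(u(z),w(z))$. The argument on the left is affine in $z$, and $\sigma(z)$ is a linear function of the right-hand side.
\end{proof}

If the bias is kept in the output, one map reproduces all iterates of every $F\in\cF$ on an invariant affine subspace. This has a price, but an arbitrarily small one.

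\begin{corollary}\label{cor:rota}
Let $L>1$. There is an $L$-Lipschitz map $\tau:\X\to\X$ such that for every $F\in\cF$ some affine isometry $\Lambda:\X\to\X$ satisfies $\tau\circ\Lambda=\Lambda\circ F$. There is no such map for $L=1$.
\end{corollary}

\begin{proof}
Choose $t>0$ with $1+t^{-2}=L^2$, and let $\Lambda_Fx=(tv_F,U_Fx)\in\ell^2(\cT)\oplus\ell^2(\cT;\X)\cong\X$. By \eqref{eq:star},
\[
\norm{\Lambda_FF(x)-\Lambda_GG(y)}^2\le\norm{U_Fx-U_Gy}^2+(1+t^2)\norm{v_F-v_G}^2\le L^2\norm{\Lambda_Fx-\Lambda_Gy}^2,
\]
and Kirszbraun's theorem yields $\tau$.

Suppose now that $\tau$ is such a map with $L=1$. Fix a plane through the origin and a unit vector $e$ in it. For $0<\theta<\pi$, let $F_\theta$ be the projection onto the unit disc of this plane followed by rotation through $\theta$. Let $\Lambda_\theta$ be the corresponding isometry. For $\theta\ne\theta'$, the Ces\`aro means in $j$ of
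\[
\norm{\tau^j\Lambda_\theta e-\tau^j\Lambda_{\theta'}e}^2=\norm{\Lambda_\theta F_\theta^j(e)-\Lambda_{\theta'}F_{\theta'}^j(e)}^2
\]
tend to $2+\norm{\Lambda_\theta0-\Lambda_{\theta'}0}^2$, because the cross terms oscillate with the frequencies $\theta$, $\theta'$ and $\theta\pm\theta'$. Hence $\norm{\Lambda_\theta e-\Lambda_{\theta'}e}\ge\sqrt2$, which contradicts separability.
\end{proof}

\subsection{General Sobolev spaces}

For $p\ne2$ Kirszbraun's theorem is not available, and we construct the extension by hand. Let $1\le p<\infty$ and $E=L^p(\{0,1\}^\N)$, with the fair product measure. In this subsection $\Pi_k$, $k\ge0$, is the conditional expectation given the first $k$ coordinates, and $E_k$ is its finite dimensional range. Finite direct sums carry the sum norm, and $\vartheta(t)=\min\{1,\max\{0,t\}\}$.

\begin{proposition}\label{prop:Lp}
Let $\Y$ be a separable Banach space, and suppose that $p>1$ or $\Y=\R$. There are a space $Z$ isomorphic to $E$ and a bounded Lipschitz map $\Gamma:E\oplus Z\to\Y$ with the following property. For every $F\in\cF(E;\Y)$ there is an affine map $\Lambda_F:E\to Z$ with $\Lip(\Lambda_F)\le3$ and $\norm{\Lambda_F0}\le2$ such that
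\[
\Gamma(x,\Lambda_Fx)=F(x),\qquad x\in E .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the maps $\Lambda_F$.} The set $K_k=\{x\in E_k:\norm{x}\le2^k\}$ is compact, so $C(K_k;\Y)$ is separable. Hence there are partitions $\cP_k$ of $\cF(E;\Y)$ as in Section~\ref{sec:nn} whose cells have diameter at most $2^{1-k}$ in $C(K_k;\Y)$. If $[F]_k=[G]_k$, then
\begin{equation}\label{eq:close}
\norm{F(x)-G(x)}\le2^{1-k}(1+\norm{x}),\qquad x\in E_k,
\end{equation}
since outside $K_k$ the right-hand side exceeds $2$. Put
\[
r_k(x):=\dist(x,E_k)+2^{-k}(1+\norm{x}).
\]
These functions are positive and $2$-Lipschitz, and they decrease to $0$. As $\norm{x-\Pi_kx}\le2\dist(x,E_k)$, applying \eqref{eq:close} to $\Pi_kx$ gives
\begin{equation}\label{eq:upper}
[F]_k=[G]_k\quad\Longrightarrow\quad\norm{F(x)-G(x)}\le4r_k(x),\qquad x\in E.
\end{equation}

Let $Z=L^p(\{0,1\}^{\cT})\oplus\ell^p(\cT;\R\oplus E)$ and $\Lambda_Fx=(U_Fx,V_Fx)$, where
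\[
(U_Fx)(\omega)=x(\omega_{[F]_1},\omega_{[F]_2},\dots),\qquad (V_Fx)([F]_k)=2^{1-k}(1,x),\quad k\ge1,
\]
and the other entries of $V_Fx$ vanish. The map $U_F$ is an isometry, and the stated bounds on $\Lambda_F$ follow.

Let $j$ be the first level at which $F$ and $G$ lie in different cells. The entry at $[F]_j$ shows that $\norm{V_Fx-V_Gx}\ge2^{1-j}(1+\norm{x})$. Conditioning on the coordinates $[F]_1,[F]_2,\dots$ sends $U_Fx-U_Gx$ to $U_F(x-\Pi_{j-1}x)$, so $\norm{U_Fx-U_Gx}\ge\dist(x,E_{j-1})$. Therefore
\begin{equation}\label{eq:lower}
[F]_k\ne[G]_k\quad\Longrightarrow\quad\norm{\Lambda_Fx-\Lambda_Gx}\ge r_{k-1}(x),\qquad x\in E.
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, $\norm{F(x)-G(x)}\le4\norm{\Lambda_Fx-\Lambda_Gx}$ for all $F,G$. Consequently,
\[
\norm{F(x)-G(y)}\le4\norm{\Lambda_Fx-\Lambda_Gy}+13\norm{x-y}.
\]
For $\Y=\R$, McShane's theorem now provides $\Gamma$. From here on, $p>1$.

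\emph{Step 2: a formula for the extension.} For $w=(x,z,s)\in E\times Z\times(0,\infty)$, let
\[
\delta=\delta(w):=s+\inf_F\norm{z-\Lambda_Fx},
\]
which is a $3$-Lipschitz function of $w$. Call $F$ \emph{admissible} at $w$ if $\norm{z-\Lambda_Fx}\le2\delta$. For $k\ge1$ put
\[
t_k=r_{k-1}(x)/\delta,\qquad a_k=\vartheta(t_k-4),\qquad b_k=\vartheta(t_k-5).
\]
The sequences $(a_k)$ and $(b_k)$ are nonincreasing and eventually zero. Fix a representative of each cell, and write $F_k$ for that of $[F]_k$. With an admissible $F$, define
\[
\tilde x=\Pi_0x+\sum_{k\ge1}b_k(\Pi_k-\Pi_{k-1})x,\qquad H=F_0+\sum_{k\ge1}a_k(F_k-F_{k-1}),\qquad\widetilde\Gamma(w)=H(\tilde x).
\]
Here $\tilde x$ is a convex combination of the $\Pi_kx$, and $H$ is one of the $F_k$. So $\norm{\tilde x}\le\norm{x}$ and $H\in\cF(E;\Y)$. If $a_k>0$, then $r_{k-1}(x)>4\delta$, and by \eqref{eq:lower} all admissible maps lie in the same cell of $\cP_k$. Thus $H$ does not depend on the choice of $F$.

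\emph{Step 3: the Lipschitz estimate.} Let $h=\norm{w-w'}\le\delta/9$, and mark the quantities belonging to $w'$ with primes. Then $2\delta/3\le\delta'\le4\delta/3$. Choose $F$ with $\norm{z-\Lambda_Fx}\le\delta$. It is admissible at both points. We have
\[
\abs{t_k-t_k'}\le\frac{(2+3\min\{t_k,t_k'\})\,h}{\min\{\delta,\delta'\}},
\]
which is at most $30h/\delta$ when $\min\{t_k,t_k'\}\le6$. Otherwise $a_k=a_k'=b_k=b_k'=1$. In all cases, $\abs{a_k-a_k'}$ and $\abs{b_k-b_k'}$ are at most $30h/\delta$.

Suppose that $j$ is the first index with $b_j\ne b_j'$. Then $t_j\le6+30/9\le10$, so $\norm{x-\Pi_{j-1}x}\le20\delta$. By Burkholder's inequality,
\[
\Big\lVert\sum_{k\ge j}(b_k-b_k')(\Pi_k-\Pi_{k-1})x\Big\rVert\le C_p\frac{30h}{\delta}\,20\delta=600C_ph .
\]
Replacing $x$ by $x'$ in a convex combination of the $\Pi_kx$ costs at most $h$. Hence $\norm{\tilde x-\tilde x'}\le(1+600C_p)h$, and this also holds if there is no such index.

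Suppose next that $j$ is the first index with $a_j\ne a_j'$. Then $t_j<5$ or $t_j'<5$. Put $y=\tilde x$ in the first case, and $y=\tilde x'$ otherwise. The corresponding coefficients $b_k$ or $b_k'$ vanish for $k\ge j$, so $y\in E_{j-1}$. Moreover, $2^{1-j}(1+\norm{y})\le5\max\{\delta,\delta'\}\le7\delta$. Since $F_k$ and $F_{k-1}$ share a cell of $\cP_{k-1}$, \eqref{eq:close} yields
\[
\norm{H(y)-H'(y)}\le\frac{30h}{\delta}\sum_{k\ge j}2^{2-k}(1+\norm{y})\le840h .
\]
If there is no such index, then $H=H'$. As $H$ and $H'$ are $1$-Lipschitz, we obtain
\[
\norm{\widetilde\Gamma(w)-\widetilde\Gamma(w')}\le(841+600C_p)h .
\]
The domain of $\widetilde\Gamma$ is convex, so this local estimate makes it globally Lipschitz. We set $\Gamma(x,z)=\lim_{s\downarrow0}\widetilde\Gamma(x,z,s)$.

\emph{Step 4: the values.} At $w=(x,\Lambda_Fx,s)$ we have $\delta=s$, and $F$ is admissible. Fix $k$. For small $s$ we have $a_k=b_k=1$, so the convex combinations $\tilde x$ and $H$ involve only indices $i\ge k$. Then $\norm{\tilde x-x}\le2r_k(x)$, and \eqref{eq:upper} gives $\norm{H(\tilde x)-F(x)}\le6r_k(x)$. We let $s\downarrow0$ and then $k\to\infty$.
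\end{proof}

\begin{theorem}\label{thm:sobolev}
Let $\X$ be a finite product of copies of $W^{m,p}(\R^n)$, where $m\ge1$ and $1\le p<\infty$. There are a bounded, separating, Lipschitz activation function $\sigma$ and a constant $K$ such that:
\begin{enumerate}
\item every bounded Lipschitz functional $F$ on $\X$ is a neuron with $\norm{\ell}\norm{A}\le K\Lip(F)$ and $\norm{\beta}\le K$;
\item if $p>1$, every bounded Lipschitz operator $F:\X\to\X$ equals $\lambda\sigma(A\,\cdot+\beta)$, with $\lambda=\norm{F}_\infty$, $\lambda\norm{A}\le K\Lip(F)$ and $\norm{\beta}\le K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p>1$, and apply Proposition~\ref{prop:Lp} with $\Y=\X$. There are isomorphisms $J:\X\to E$ and $\iota:\R\oplus E\oplus Z\to\X$, and we may assume $\norm{J\xi}\ge\norm{\xi}$. For $\xi=\iota(t,x,z)$, write $\psi(\xi)=t$ and $\Gamma(\xi)=\Gamma(x,z)$. With a unit vector $\zeta$, set
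\begin{equation}\label{eq:sigma}
\sigma(\xi)=\vartheta(\psi(\xi))\,\zeta+\vartheta\big(1-\abs{\psi(\xi)+1}\big)\,\Gamma(\xi).
\end{equation}
This map is bounded and Lipschitz, and it satisfies \eqref{eq:sep}. Given $F\ne0$, put $\lambda=\norm{F}_\infty$ and $\kappa=\Lip(F)/\lambda$. Then $F(\xi)=\lambda G(\kappa J\xi)$ for some $G\in\cF(E;\X)$, and so
\[
F(\xi)=\lambda\,\sigma\big(\iota(-1,\ \kappa J\xi,\ \Lambda_G(\kappa J\xi))\big).
\]
This proves (2). For (1), apply (2) to $F\zeta$ and compose with a functional of norm $1$ that equals $1$ at $\zeta$.

For $p=1$, the maps $J$ and $\iota$ still exist as isomorphic embeddings. Indeed, $v\mapsto(D^\alpha v)_{\abs{\alpha}\le m}$ embeds $W^{m,1}$ into an $L^1$-space. Conversely, fix $\chi\in C_c^\infty(\R^n)$ with $\chi=1$ on $[0,1]^n$. Send $g\in L^1(0,1)$ to $\chi(x)\,I^mg(x_1)$, where $I^mg$ is the $m$-fold primitive of $g$ that vanishes on $(-\infty,0]$. Applying $\partial_1^m$ on the unit cube recovers $g$, so this embeds $L^1(0,1)$ into $W^{m,1}$.

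Now use Proposition~\ref{prop:Lp} with $\Y=\R$. Extend $\psi$ from the range of $\iota$ to $\X$ by the Hahn--Banach theorem. Extend $\Gamma$ to $\X$, and $G$ from the range of $J$ to $E$, by McShane's theorem. With $\Gamma(\xi)\zeta$ in place of $\Gamma(\xi)$ in \eqref{eq:sigma}, the same computation proves (1).
\end{proof}

The universal approximation theorem now holds without any assumption on the set.

\begin{corollary}\label{cor:uat}
Let $\sigma$ be as in Theorem~\ref{thm:hilbert} or Theorem~\ref{thm:sobolev}, and let $S\subset\X$ be any nonempty set. For $F:S\to\R$, the following are equivalent:
\begin{enumerate}
\item $F$ is a uniform limit on $S$ of single neurons;
\item $F$ is a uniform limit on $S$ of networks;
\item $F$ is bounded and uniformly continuous.
\end{enumerate}
\end{corollary}

\begin{proof}
Neurons are networks, and networks are bounded and Lipschitz. It remains to show that (3) implies (1). The functionals
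\[
F_j(\xi)=\min\Big\{\norm{F}_\infty,\ \inf_{\eta\in S}\big(F(\eta)+j\norm{\xi-\eta}\big)\Big\}
\]
are bounded and Lipschitz on $\X$, so they are neurons. On $S$ we have $0\le F-F_j\le\omega(2\norm{F}_\infty/j)$, where $\omega$ is the modulus of continuity of $F$.
\end{proof}

\subsection{Limits of global approximation}

One might hope to reach all of $C_b(\X)$ with an activation function that is merely continuous. A diagonal argument rules this out.

\begin{proposition}\label{prop:Cb}
Let $\X$ be any infinite dimensional separable Banach space, and let $\sigma:\X\to\X$ be continuous. There is a continuous $F:\X\to[-1,1]$ such that $\sup_{B_1}\abs{F-\mathcal N}\ge1$ for every network $\mathcal N$.
\end{proposition}

\begin{proof}
Fix the width, the depths, and an integer bound for the norms of the functionals and operators in a network. Give the functionals the weak$^*$ topology, the operators the strong operator topology, and the biases the norm topology. The parameters $\theta$ then form a Polish space, and $(\theta,\xi)\mapsto\mathcal N_\theta(\xi)$ is jointly continuous. Let $\Theta$ be the disjoint union of these countably many spaces.

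Every nonempty Polish space is a continuous image of $\N^\N$. Every Polish space that is not a countable union of compact sets contains a closed copy of $\N^\N$. See \citet[Thms.~7.9 and 7.10]{Kechris}. By Baire's theorem the second fact applies to $B_1$. So there are a closed set $S\subset B_1$ homeomorphic to $\N^\N$ and a continuous surjection $\xi\mapsto(\theta(\xi),k(\xi))$ from $S$ onto $\Theta\times\N$.

The function $g(\xi)=\mathcal N_{\theta(\xi)}(\xi)$ is continuous on $S$. The sets $\{g\ge1/k\}$ and $\{g\le-1/k\}$ are closed and disjoint. As $S$ is zero-dimensional, some relatively clopen set $O\subset S$ contains the first and misses the second. Put $F=-1$ on $O$ and $F=1$ on $S\setminus O$, and extend $F$ by Tietze's theorem. Then $\abs{F-g}\ge1-1/k$ on $S$. Every pair $(\theta,k)$ is attained, and the claim follows.
\end{proof}

Nor can Theorem~\ref{thm:sobolev} be extended to all separable Banach spaces. \citet{AH} construct a space with a Schauder basis, whose dual is isomorphic to $\ell^1$, and on which every operator is a multiple of the identity plus a compact operator. For this space, $\X'$ and $\mathcal L(\X)$ are separable in norm.

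\begin{proposition}\label{prop:AH}
Suppose that $\X'$ and $\mathcal L(\X)$ are separable in norm, and let $\sigma$ be Lipschitz. There is $F\in\cF(\X;\R)$ such that $\sup_{B_1}\abs{F-\mathcal N}\ge1/2$ for every network $\mathcal N$.
\end{proposition}

\begin{proof}
As an element of $\ell^\infty(B_1)$, a network depends continuously on its parameters in their norm topologies. So the networks form a separable set. Choose $\xi_1,\xi_2,\ldots\in B_1$ with mutual distances at least $1$. The functionals
\[
\min\{1,\dist(\,\cdot\,,\{\xi_j:j\in M\})\},\qquad\emptyset\ne M\subset\N,
\]
have mutual distance $1$ in $\ell^\infty(B_1)$. Only countably many of them can have distance less than $1/2$ from a separable set.
\end{proof}

\begin{remark}
The same proof shows that the weight operators in Theorem~\ref{thm:hilbert} cannot all be compact. A separability obstruction of this kind, for the approximation of derivatives, appears in \citet[Thm.~4.3]{deFeo}.
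\end{remark}

\section{A parabolic case study}\label{sec:pde}

We apply our results to the problem of \citet{BDG24}. Let $mp>n$, so that $\norm{v}_\infty\le C_{Sob}\norm{v}_{W^{m,p}}$, and let $\X=(W^{m,p})^3$ with the sum norm. For $\xi=(\phi,c,f)\in\X$, consider
\[
\partial_tu+\frac12\sum_{i,j}a_{ij}\partial^2_{ij}u+\sum_ib_i\partial_iu+cu=f\quad\text{in }\R^n\times[0,T),\qquad u(\cdot,T)=\phi,
\]
with coefficients $a_{ij}$ and $b_i$ as in Assumption 3.1 of that paper. We only need the Feynman--Kac formula recalled there,
\begin{equation}\label{eq:FK}
u(x,t;\xi)=\EE\Big[\phi(X_T)\,e^{\int_t^Tc(X_r)\,dr}-\int_t^Tf(X_s)\,e^{\int_t^sc(X_r)\,dr}\,ds\Big],
\end{equation}
where $X$ is the associated diffusion started from $x$ at time $t$. Their Corollary 3.7 reuses one network at points close to $x$, for a compact set of data and with an additional error. With our activation function, one hidden layer serves all points and a whole ball of data, without error.

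\begin{proposition}
Let $1<p<\infty$ and $R>0$, and let $\sigma$ be as in Theorem~\ref{thm:sobolev}. There are $A\in\mathcal L(\X)$ and $\beta\in\X$, independent of $a_{ij}$ and $b_i$, and a bounded family $(\ell_{x,t})$ in $\X'$, such that
\[
u(x,t;\xi)=\ell_{x,t}(\sigma(A\xi+\beta)),\qquad \xi\in B_R,\ (x,t)\in\R^n\times[0,T].
\]
\end{proposition}

\begin{proof}
The map $Jv=(D^\alpha v)_{\abs{\alpha}\le m}$ is an isometry of $W^{m,p}$ into $L^p(\Omega)$, where $\Omega$ is a finite union of copies of $\R^n$. For each $y\in\R^n$, the Hahn--Banach theorem gives $h_y\in L^{p'}(\Omega)$ with $\norm{h_y}\le C_{Sob}$ and $v(y)=\int h_y\,Jv$. Let $\Y$ be the $\ell^p$-sum of the spaces $L^p(\Omega^{k+1})$, $k\ge0$, each taken twice. Define $G:B_R\to\Y$ by
\[
G(\xi)=\Big((2R)^{-k}\,J\phi\otimes(Jc)^{\otimes k},\ (2R)^{-k}\,Jf\otimes(Jc)^{\otimes k}\Big)_{k\ge0}.
\]
The entries of index $k$ have norm at most $2^{-k}R$ and Lipschitz constant at most $2^{-k}(k+1)$. So $G$ is bounded and Lipschitz.

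Pair these entries with $h_{y_0}\otimes\dots\otimes h_{y_k}$. This shows that $\phi(y_0)c(y_1)\cdots c(y_k)$ is a linear functional of $G(\xi)$ of norm at most $C_{Sob}(2RC_{Sob})^k$, and likewise with $f$ in place of $\phi$. Expanding the exponentials in \eqref{eq:FK}, we get for all finite linear combinations
\[
\Big\lvert\sum_i\gamma_i\,u(x,t;\xi_i)\Big\rvert\le(1+T)\,C_{Sob}\,e^{2RTC_{Sob}}\,\Big\lVert\sum_i\gamma_i\,G(\xi_i)\Big\rVert .
\]
By the Hahn--Banach theorem, $u(x,t;\cdot)$ is therefore a linear functional of $G$, with a norm bound independent of $(x,t)$. Extend $G$ to $\X$ by composing with the radial retraction onto $B_R$. Since $\Y$ is isomorphic to $\X$, Theorem~\ref{thm:sobolev}(2) completes the proof.
\end{proof}

Networks with finitely many output vectors cannot do this in general, even approximately. For the heat equation, the translates of one nonzero final datum lie in a ball, while the corresponding solutions at time $t$ do not form a totally bounded set in the supremum norm.

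For this linear equation the map $G$ is explicit, and could itself serve as an activation function designed for the problem. What our theorems add is that $\sigma$ does not have to change with the problem, and that no power series is needed. For instance, replace $T$ in \eqref{eq:FK} by a stopping time with values in $[t,T]$ and take the supremum, as for an American option. The estimate above is uniform in the stopping time. So the value at $(x,t)$ is bounded and Lipschitz on $B_R$, and it is again a single neuron there.

Our results concern expressivity, and we make no claim about training. The activation functions are built from partitions of a class of maps, and we have no closed formula for them. It would be valuable to find a cone with a simple description that has the property in Corollary~\ref{cor:cone}. We also leave open the operator valued statement for $p=1$ and the best constant for $p\ne2$.

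\end{document}
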